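\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{result}{Result}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\mt}{m_{try}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{\bf\Large Selection bias and valid inference for model-assisted estimation through random forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model-assisted estimator based on a random forest uses the same sample to choose post-strata and to estimate their means. Existing theory assumes that this double use is harmless. We determine its effect. With greedy splits, $p$ auxiliary variables, at least $n_0$ units per terminal node and the usual randomization, the worst-case error for a population mean is of order $\sqrt{\log p/n_0}$. For every node size with $\log^2n\ll n_0\ll n$, the coverage of the usual confidence intervals can tend to zero, even under simple random sampling with two auxiliary variables. We then select each split with probability proportional to $\exp(\mathrm{gain}/T)$. When $T/\sqrt n\to\infty$, the whole sample partition coincides with a population partition with probability tending to one. The estimator is then root-$n$ consistent and asymptotically normal, and its usual variance estimator is consistent. No model, convergence assumption on the trees or sample splitting is needed. The worst-case bias is of exact order $1/T$, and the threshold $\sqrt n$ cannot be lowered.
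\end{abstract}

\section{Introduction}

Model-assisted estimation owes its place in survey practice to a guarantee that goes back to Robinson and S\"arndal (1983) and S\"arndal et al.\ (1992): the working model affects the precision of the estimator, but confidence intervals rest on the sampling design alone. This guarantee has been extended from linear regression to many smoothers; see Breidt and Opsomer (2017). In this article, we ask whether it extends to regression trees and random forests (RF). The answer is negative for the usual greedy algorithm. It becomes positive after a small change in the way splits are selected, and we determine how large this change must be.

Let $U=\{1,\dots,N\}$ be a finite population and let $t_y=\sum_{k\in U}y_k$ be the total of interest. A sample $S$ of size $n$ is drawn, with selection indicators $I_k$ and inclusion probabilities $\pi_k$ and $\pi_{k\ell}$. A vector $\bx_k\in\mathbb R^p$ is known for every $k\in U$. Given predictions $\widehat m(\bx_k)$ computed from the sample, the model-assisted estimator is
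\begin{equation}\label{ma}
\widehat t_{ma}=\sum_{k\in U}\widehat m(\bx_k)+\sum_{k\in S}\frac{y_k-\widehat m(\bx_k)}{\pi_k}.
\end{equation}
If $\widehat m$ is replaced by a population-level fit $\widetilde m$ that is independent of $S$, we obtain the pseudo generalized difference estimator $\widehat t_{pgd}$, which is design-unbiased. Inference is justified by showing that $\widehat t_{ma}-\widehat t_{pgd}=o_{\Pp}(N/\sqrt n)$.

Building on Toth and Eltinge (2011), McConville and Toth (2019) studied (\ref{ma}) for a regression tree. Dagdoug et al.\ (2023) treated the forests of Breiman (2001). When terminal nodes contain at least $n_0$ units, they bounded the error of $\widehat t_{ma}/N$ by a multiple of $n^{-1/2}+n_0^{-1}$, and they obtained asymptotic normality for $n_0\geqslant n^u$, $u>1/2$. Two of their assumptions concern the output of the algorithm. Their (H4) asks that the selection indicators remain nearly uncorrelated given the sample partitions. Their (H5) asks that forests based on sample partitions approach forests based on population partitions, and they leave its proof as an open problem. Assumptions of this kind remain in use; see Ferreira (2026).

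Another line of work changes the estimator by splitting the sample (Sanguiao Sande and Zhang, 2021). An et al.\ (2026) point out that (\ref{ma}) need not be consistent for an arbitrary learner, and they prove a central limit theorem for its cross-fitted version. That theorem requires conditional independence between folds, which restricts the design, as well as convergence of the predictions to a deterministic target. It does not tell us whether the RF estimator itself is valid.

We obtain three main results.
\begin{enumerate}[(i)]
\item For greedy forests, the worst-case effect of choosing the partitions from the sample is of order $n_0^{-1/2}$, rather than $n_0^{-1}$. Its ratio to the standard error is of the order of the square root of the number of terminal nodes. Hence the conclusions of Dagdoug et al.\ (2023) can fail once (H4) and (H5) are removed, whatever the exponent $u<1$ in $n_0=n^u$.
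\item If the splits are drawn at a temperature $T\gg\sqrt n$, these conclusions are restored. Apart from boundedness of $Y$ and a nondegenerate variance, the conditions involve only the design and the tuning parameters. The analogue of (H5) becomes a theorem.
\item A rule that chooses splits from the sample, and finds the best population split to within $\eta$ on average, has a worst-case bias of order at least $1/\eta$. The same argument shows that the threshold in (ii) is exact.
\end{enumerate}

The selection rule in (ii) is not new. It is the exponential mechanism of McSherry and Talwar (2007), used for private trees by Friedman and Schuster (2010) and for model-based selective inference in trees by Bakshi and Panigrahi (2025). That randomized selection reduces bias is a theme of adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016). Our contribution in (ii) is a design-based bound for the entire tree that does not grow with its depth or its number of splits. The bias in (i) differs from the one found by Phelps et al.\ (2025) for trees grown to purity, as it occurs with arbitrarily large terminal nodes.

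The article proceeds as follows. Section \ref{trees} describes the two algorithms and Section \ref{estim} the corresponding estimators. The assumptions and main results are in Section \ref{asym}. Section \ref{final} contains some final remarks. All proofs are in the Appendix.

\section{Greedy and softened random forests}\label{trees}

We take the survey variable to be bounded and scaled to $[0,1]$. For a node $A\subset\mathbb R^p$, let $N_A$, $t_A$ and $\bar y_A=t_A/N_A$ be the number, the total and the mean of the population units in $A$. A split $s$ divides $A$ into two children $L$ and $R$ along one variable, halfway between two consecutive values. Its gain is the decrease in the residual sum of squares,
\begin{equation}\label{gain}
G_A(s)=\frac{N_LN_R}{N_A}\,(\bar y_L-\bar y_R)^2 .
\end{equation}
This is the CART criterion multiplied by $N_A$. The gains of all the splits of a tree add up to at most $\sum_{k\in U}(y_k-t_y/N)^2\leqslant N/4$.

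Let $\widehat N_A$ and $\widehat t_A$ be the Horvitz--Thompson estimators of $N_A$ and $t_A$, and let $\widehat y_A=\widehat t_A/\widehat N_A$, with $0/0=0$. Substituting them in (\ref{gain}) gives the estimated gain $\widehat G_A(s)$.

\subsection{Greedy forests}

We only consider greedy forests under simple random sampling without replacement (SRSWOR), where weighting plays no role. Each of $B$ trees is grown on its own subsample of $n'\leqslant n$ units, drawn from $S$ without replacement. At each node, $\mt$ of the $p$ variables are drawn at random. Among their splits that leave at least $n_0\leqslant n'$ subsampled units in each child, the one with the largest subsample gain is chosen. Ties are broken according to a fixed order. The node is terminal if there is no such split, and its prediction is then the subsample mean. The average of the $B$ trees is denoted by $\widehat m_{rf}$. A single CART tree corresponds to $B=1$, $n'=n$ and $\mt=p$.

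\subsection{Softened forests}

Fix a node size $N_0$ and a temperature $T>0$. A split is \emph{admissible} if each child contains at least $N_0$ \emph{population} units. This can be checked because the $\bx_k$ are known. A softened tree is grown on the whole sample, under any design, as follows.
\begin{enumerate}
\item A node $A$ without an admissible split is terminal, with prediction $\widehat y_A$.
\item Otherwise, draw at random $\mt$ of the variables that have an admissible split, or all of them if there are fewer. Let $\mathcal C_A$ be the set of their admissible splits.
\item Select $s\in\mathcal C_A$ with probability
\begin{equation}\label{soft}
\widehat w_A(s)=\frac{\exp\{\widehat G_A(s)/T\}}{\sum_{s'\in\mathcal C_A}\exp\{\widehat G_A(s')/T\}} .
\end{equation}
\end{enumerate}
Step 3 amounts to adding independent Gumbel noise of scale $T$ to the gains and taking the largest. The softened forest $\widehat m_{sf}$ averages $B$ such trees, grown independently given $S$. Their partitions are denoted by $\widehat{\mathcal P}^{(b)}$. Using $G_A$ and $\bar y_A$ in place of $\widehat G_A$ and $\widehat y_A$ defines the population-level probabilities $w_A(s)$, partitions $\widetilde{\mathcal P}^{(b)}$ and forest $\widetilde m_{sf}$.

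We work in the following range of tuning parameters.

\medskip\noindent\textbf{(C1)}\quad $T\log(N\mt)\leqslant N_0\leqslant N/2$.

\medskip\noindent Under (C1), the noise added to the CART criterion has scale $T/N_A\leqslant1/\log N$. The next proposition, which adapts an argument of Klusowski and Tian (2024) for greedy trees, shows that softened trees still learn.

\begin{proposition}\label{eff}
Assume (C1) and let $D=\lfloor\log_2(N/N_0)\rfloor$. Let $g(\bx)=\sum_{j=1}^pg_j(x_j)$, and let $\|g\|_{TV}$ be the sum of the total variations of the $g_j$. For every population,
\[
\E\Big[\frac1N\sum_{k\in U}\{y_k-\widetilde m_{sf}(\bx_k)\}^2\Big]\leqslant\frac1N\sum_{k\in U}\{y_k-g(\bx_k)\}^2+\frac32\,\|g\|_{TV}\sqrt{\frac{p}{\mt D}},
\]
where the expectation is over the randomization of the trees.
\end{proposition}

\section{Model-assisted estimation}\label{estim}

Using $\widehat m_{rf}$ in (\ref{ma}) gives the estimator $\widehat t_{rf}$ of Dagdoug et al.\ (2023). Using $\widehat m_{sf}$ gives an estimator $\widehat t_{sf}$. The weighted residuals of a softened tree add up to zero in each terminal node, so that
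\[
\widehat t_{sf}=\frac1B\sum_{b=1}^B\sum_{A\in\widehat{\mathcal P}^{(b)}}N_A\,\widehat y_A .
\]
Thus $\widehat t_{sf}$ is an average of post-stratified estimators. It is a weighted sum of the sampled $y_k$ with positive weights, which add up to $N$ when no terminal node is empty. From now on, $\widehat t_{pgd}$ denotes the difference estimator based on $\widetilde m_{sf}$.

For either forest, with residuals $\widehat e_k=y_k-\widehat m(\bx_k)$, the usual variance estimator is
\begin{equation}\label{var}
\widehat\V=\sum_{k\in S}\sum_{\ell\in S}\frac{\pi_{k\ell}-\pi_k\pi_\ell}{\pi_{k\ell}}\,\frac{\widehat e_k}{\pi_k}\,\frac{\widehat e_\ell}{\pi_\ell}.
\end{equation}

\section{Asymptotic properties}\label{asym}

We consider a sequence of populations $U_v$ and designs with $N\to\infty$. The index $v$ is usually omitted. The dimension $p$ and all tuning parameters may depend on $v$. The operators $\E_p$ and $\Pp_p$ refer to the design and to the randomization of the trees. Positive constants $c$ and $C$ may change from line to line, and depend only on the constants in the assumptions.

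\subsubsection*{Assumptions}

\noindent\textbf{(H1)}\quad $0\leqslant y_k\leqslant1$ for all $k\in U$.

\medskip\noindent\textbf{(H2)}\quad $n/N\to\pi\in(0,1)$.

\medskip\noindent\textbf{(H3)}\quad $\min_k\pi_k\geqslant c$, $\min_{k,\ell}\pi_{k\ell}\geqslant c$ and $n\max_{k\neq\ell}|\pi_{k\ell}-\pi_k\pi_\ell|\leqslant C$.

\medskip\noindent These are the first three assumptions of Dagdoug et al.\ (2023). Some statements use further conditions on the design. Write $\alpha_k=I_k/\pi_k-1$.

\medskip\noindent\textbf{(D1)}\quad $\E_p\exp(\sum_k\alpha_ka_k)\leqslant\exp(C\sum_ka_k^2)$ for all $\mathbf a\in\mathbb R^N$.

\medskip\noindent\textbf{(D2)}\quad The maximum of $|\mathrm{Cov}_p(I_iI_j,I_kI_\ell)|$ over distinct $i,j,k,\ell$ tends to zero.

\medskip\noindent\textbf{(D3)}\quad For every $c>0$, the standardized sum $\sum_k\alpha_ka_k$ is asymptotically normal, uniformly over the $\mathbf a\in[-1,1]^N$ for which its variance is at least $cN$.

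\medskip Condition (D1) holds for every negatively associated design with $\min_k\pi_k\geqslant c$. To see this, separate the positive and negative $a_k$ by the Cauchy--Schwarz inequality and apply Hoeffding's lemma. This covers SRSWOR, stratified SRSWOR, and rejective, Sampford and pivotal sampling (Br\"and\'en and Jonasson, 2012). Conditions (D2) and (D3) are the customary requirements for inference with the Horvitz--Thompson estimator itself; see H\'ajek (1964) and Breidt and Opsomer (2000). None of these assumptions refers to the trees.

\subsection{Greedy forests}

\begin{result}\label{greedy}
Assume SRSWOR, (H1) and (H2).
\begin{enumerate}[(i)]
\item For every population,
\[
\E_p\Big|\frac{\widehat t_{rf}-t_y}{N}\Big|\leqslant\frac1{\sqrt n}+C\,\frac{n'}{n}\sqrt{\frac{\log(2p)}{n_0}} .
\]
\item Suppose that $\mt\geqslant2$, $n'/n_0\to\infty$ and $n_0/\log^2(pN)\to\infty$. For all large $v$, there is a population with a binary survey variable such that
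\[
\E_p\Big(\frac{\widehat t_{rf}-t_y}{N}+c\,\beta_v\Big)_+\leqslant\frac C{\sqrt n},\qquad\text{where}\quad\beta_v=\frac{n'}{n}\sqrt{\frac{\log\mt}{n_0}} .
\]
\end{enumerate}
\end{result}

Part (ii) says that the mean is underestimated by at least $c\beta_v$, up to an ordinary sampling error. The two parts match for the usual choices $\mt=\sqrt p$, $p/3$ or $p$. For these choices, and in the range of part (ii), $\widehat t_{rf}$ is root-$n$ consistent uniformly over populations if and only if
\[
n'^{\,2}\log p=O(n\,n_0).
\]
If $n'/n$ has a positive limit, as Dagdoug et al.\ (2023) assume, this condition fails whenever $n_0=o(n)$. The number of trees is irrelevant. For the recommended value $n_0=n^{11/20}$ and fixed $p$, the worst-case bias is of order $n^{-11/40}$.

The failure also occurs for nested populations generated by one fixed model.

\begin{result}\label{fixed}
Assume SRSWOR and (H2), and fix $p\geqslant\mt\geqslant2$. Suppose that $n_0/\log^2N\to\infty$ and $n'^{\,2}/(n\,n_0)\to\infty$. There exist a distribution $\xi$ on $\mathbb R^p\times\{0,1\}$ and a subsequence of the indices $v$ with the following property. If $U_v$ consists of the first $N_v$ terms of an iid sequence from $\xi$, then, with $\xi$-probability one,
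\[
\frac{\sqrt n}{N}\,(\widehat t_{rf}-t_y)\longrightarrow-\infty
\]
in design probability along the subsequence.
\end{result}

Under SRSWOR, (\ref{var}) is at most $N^2/(n-1)$. The coverage of the normal confidence interval therefore tends to zero in Result \ref{fixed}. The same holds for any other variance estimator of order $N^2/n$, including one based on cross-validated residuals.

The mechanism is a winner's curse. Several variables offer splits that are equally good in the population. The algorithm picks the one that misplaces the fewest \emph{sampled} units, and the same units then serve to estimate the mean of the node. Each node is off by about one standard error, always in the same direction.

\subsection{Softened forests}

\begin{result}\label{main}
Assume (H1) and (C1). The sample forest and the population forest can be defined on the same probability space, with the population forest independent of $S$, so that the following statements hold for every population.
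\begin{enumerate}[(a)]
\item Under (D1), there is a constant $C_0$ such that, for $T\geqslant C_0\sqrt N$ and all $p$, $\mt$ and $B$,
\[
\Pp_p\big(\widehat{\mathcal P}^{(b)}\neq\widetilde{\mathcal P}^{(b)}\big)\leqslant\frac{C\sqrt N}{T}
\qquad\text{and}\qquad
\E_p\Big|\frac{\widehat t_{sf}-\widehat t_{pgd}}{N}\Big|\leqslant\frac CT .
\]
\item Under (H2) and (H3), without (D1), we have $\Pp_p(\widehat{\mathcal P}^{(b)}\neq\widetilde{\mathcal P}^{(b)})\leqslant C\sqrt{\mt N\log^3N}/T$. Moreover, $\widehat t_{sf}-\widehat t_{pgd}=o_{\Pp}(N/\sqrt n)$ provided that
\begin{equation}\label{pair}
B\,\mt\,N\log^3N/T^2\longrightarrow0 .
\end{equation}
\end{enumerate}
\end{result}

With probability tending to one, a sample tree and its population counterpart thus have exactly the same splits. The predictions obtained by averaging the population values over the two sets of partitions are then close in mean square, uniformly in $\bx$. This is the statement (H5) of Dagdoug et al.\ (2023), here for softened forests. Part (b) only involves inclusion probabilities of the first two orders.

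The depth of the trees does not appear for the following reason. The sampling error of a gain $G$ is of order $\sqrt G$, so a split adds about $G/T^2$ to the variance of the likelihood ratio between the two trees. Since the gains add up to at most $N/4$, the total variance is of order $N/T^2$.

\begin{result}\label{clt}
Assume (H1)--(H3), (C1) and (D2). Assume either (D1) with $T/\sqrt n\to\infty$, or (\ref{pair}). Let $\V_v$ be the design variance of $\widehat t_{pgd}$ given the population forest, and compute (\ref{var}) from $\widehat m_{sf}$. Then
\[
\frac n{N^2}\,\E_p\big|\widehat\V-\V_v\big|\longrightarrow0 .
\]
If, in addition, (D3) holds and $\Pp_p(\V_v\geqslant cN)\to1$ for some $c>0$, then
\[
\frac{\widehat t_{sf}-t_y}{\sqrt{\widehat\V}}\ \xrightarrow[v\to\infty]{\mathcal L}\ \mathcal N(0,1).
\]
\end{result}

For example, let $N_0=N^u$ with $1/2<u<1$, as in Dagdoug et al.\ (2023), and let $T=N^\gamma$ with $1/2<\gamma<u$. Under (D1), any number of trees is allowed, and $\mt$ may grow like any power of $n$.

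Under SRSWOR, $\V_v$ is proportional to the residual sum of squares of $\widetilde m_{sf}$. Suppose that $p/\mt$ is bounded and $N_0=o(N)$. By Proposition \ref{eff}, the expectation of $\V_v$ is then asymptotically no larger than the variance of the difference estimator based on any additive function with bounded $\|g\|_{TV}$.

\begin{remark}
Results \ref{main} and \ref{clt} also hold, with the same proofs, when the weights of $\widehat t_{sf}$ are applied to another survey variable with values in $[0,1]$. The estimator $\widehat t_{pgd}$ and the residuals are then based on the means of that variable over the same partitions.
\end{remark}

\subsection{A lower bound for all sample-based rules}

Could another rule be greedier without being more biased? Call a splitting rule \emph{sample-based} if, at each node that has admissible splits, it selects one of them using only the sampled records, the lists of admissible splits and external randomization. Say that it has \emph{tolerance} $\eta$ if, for every population,
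\[
\E_p\sum_A\Big\{\max_sG_A(s)-G_A(s_A)\Big\}\leqslant\eta\,\frac N{N_0}.
\]
The sum is over the nodes that are split, $s_A$ is the selected split, and the maximum is over all admissible splits. Note that a tree has fewer than $N/N_0$ splits.

\begin{result}\label{lower}
Assume SRSWOR, (H2) and $N_0=o(N)$, and let $\sqrt{N_0}\leqslant\eta=o(N_0/\sqrt{\log N})$. Let $\widehat t$ be the average of any number of post-stratified estimators, with trees grown by either
\begin{enumerate}[(i)]
\item a sample-based rule with tolerance $\eta$, or
\item the softened rule with $\mt=p$ and $T\leqslant\eta$.
\end{enumerate}
For all large $v$, there is a population with a binary survey variable and at most $N/N_0$ binary auxiliary variables such that
\[
\frac{|\E_p\widehat t-t_y|}{N}\geqslant\frac c\eta .
\]
\end{result}

Taking $\eta=T$ in (ii) shows that the rate $1/T$ in Result \ref{main}(a) is exact. Now let $N_0=N^u$ with $1/2<u<1$, and let $\mt=p$. Taking $\eta=\max(T,\sqrt N)$ shows that, under (C1), \emph{the worst-case bias of $\widehat t_{sf}/N$ is $o(n^{-1/2})$ if and only if $T/\sqrt n\to\infty$}. By (i), every sample-based rule with tolerance $O(\sqrt n)$ has a worst-case bias of order at least $n^{-1/2}$. In the setting of Result \ref{main}(a), the softened rule with $\mt=p$ has tolerance $CT\log(Np)$, as shown in the Appendix. Its trade-off between tolerance and bias is therefore optimal up to this logarithm.

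\section{Final remarks}\label{final}

We have shown that the design-based guarantee of model-assisted estimation fails for greedy forests, and that randomizing the gains on a scale larger than $\sqrt n$ restores it. The resulting estimator uses the whole sample at both stages. It keeps positive post-stratification weights and the usual variance estimator.

Our lower bounds are worst-case statements. They rely on populations in which competing splits have nearly equal gains, as happens when several variables measure the same characteristic. They do not imply that greedy forests behave poorly on every population, so they are compatible with the favourable simulations of Dagdoug et al.\ (2023). We have not studied the choice of $T$ in finite samples, nor sampling fractions that tend to zero. Finally, Result \ref{lower} does not cover rules that use the nonsampled $\bx_k$ to compare admissible splits. Whether such rules allow a better trade-off deserves further study.

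\section*{Appendix}

At a node of a population-level softened tree, let $G_A^*=\max_{s\in\mathcal C_A}G_A(s)$ and let $\Delta_A=G_A^*-G_A(s_A)$ be the shortfall of the selected split. Given the earlier splits and $\mathcal C_A$,
\begin{equation}\label{short}
\E\,e^{\Delta_A/T}=\frac{\#\mathcal C_A\;e^{G_A^*/T}}{\sum_{s\in\mathcal C_A}e^{G_A(s)/T}}\leqslant N\mt .
\end{equation}

\noindent\textbf{Proof of Proposition \ref{eff}.}
Let $\overline G_A$ be the largest gain of any split of $A$, admissible or not, and let it be zero if $A$ has no split. For a split with left child $L$, we have $\{\sum_{\bx_k\in L}(y_k-\bar y_A)\}^2=N_LN_RG_A(s)/N_A\leqslant N_A\overline G_A/4$. Summation by parts in each variable gives
\begin{equation}\label{kt}
\sum_{\bx_k\in A}\big[(y_k-\bar y_A)^2-\{y_k-g(\bx_k)\}^2\big]\leqslant2\sum_{\bx_k\in A}(y_k-\bar y_A)g(\bx_k)\leqslant\|g\|_{TV}\sqrt{N_A\overline G_A}.
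\end{equation}
An inadmissible split has gain at most $N_0$. The variable with the best admissible split is drawn with probability at least $\mt/p$. By (\ref{short}), Jensen's inequality and (C1), $\E\Delta_A\leqslant N_0$. Hence
\[
\overline G_A\leqslant\frac p{\mt}\big\{\E[G_A(s_A)\mid A]+2N_0\big\},
\]
where the gain at a terminal node is zero.

The tree truncated at depth $d$ has at most $2^d$ cells. Summing the last inequality over these cells and over $d<D$ gives an expected total of at most $(p/\mt)(N/4+2N)$. For some $d$, the cells at depth $d$ therefore satisfy $\E\sum_A\overline G_A\leqslant9pN/(4\mt D)$. Sum (\ref{kt}) over them and apply the Cauchy--Schwarz inequality. This proves the bound for the truncated tree. Further splitting and averaging over trees do not increase the expected residual sum of squares. \qed

\bigskip\noindent\textbf{Proof of Result \ref{greedy}(i).}
The estimator $\widehat t_{rf}$ is the average of the estimators $\widehat t_{tree}$ given by the individual trees, so it suffices to treat one tree. Let $S'$ be its subsample, $\widehat m$ its prediction and $e_k=y_k-\widehat m(\bx_k)$. Then
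\begin{equation}\label{id}
\widehat t_{tree}-t_y=\sum_{k\in U}\alpha_ke_k,\qquad\sum_{k\in S'}e_k=0,\qquad|e_k|\leqslant1 .
\end{equation}
Given $S'$ and the tree, $S\setminus S'$ is a simple random sample from $U\setminus S'$. The conditional variance of $\widehat t_{tree}$ is thus at most $N^2/n$, and its conditional bias is
\[
-\frac{n'(N-n)}{n(N-n')}\sum_{k\in U}e_k .
\]
Let $P_U$ and $P_{S'}$ be the empirical measures of $U$ and $S'$. We have $N^{-1}\sum_Ue_k=(P_U-P_{S'})(y-\widehat m)$ and $\E_p|(P_U-P_{S'})y|\leqslant n_0^{-1/2}$. Writing $\widehat m=\int_0^1\one_{\widehat m>t}\,dt$, we also have $|(P_U-P_{S'})\widehat m|\leqslant\sup_{E\in\mathcal E}|P_U(E)-P_{S'}(E)|$. Here $\mathcal E$ consists of all unions of terminal nodes of trees with at most $J=\lfloor n'/n_0\rfloor$ terminal nodes.

The partition of $d$ given points by a tree with $i$ splits is determined by the shape of the tree, the splitting variables and the number of points in each terminal node. There are at most $4^ip^i\binom{d+i}{i}$ possibilities. If $\mathcal E$ shatters $d$ points, then
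\[
2^d\leqslant\sum_{i<J}2^{i+1}(4p)^i\binom{d+i}{i}\leqslant\{32ep(1+d/J)\}^J,
\]
so that $d\leqslant CJ\log(2p)$. For $n'$ independent draws, the expected supremum over a class of VC dimension $d$ is at most $C\sqrt{d/n'}$ (Vershynin, 2018, Theorem 8.3.23). The supremum is a convex function of a sum of sampled vectors, so its expectation is no larger without replacement (Hoeffding, 1963, Theorem 4, whose proof applies to vectors). The result follows. \qed

\bigskip
The lower bounds for greedy forests use the following \emph{rounding model}. Each unit has a latent class $H\in\{0,1,2,\dots\}$. We set $Y=0$ if $H\equiv2\pmod4$, and $Y=1$ otherwise. If $H$ is even, then $X_1=\dots=X_p=H$. If $H$ is odd, the $X_j$ are independent and uniform on $\{H-1,H+1\}$.

\begin{lemma}\label{round}
Assume the conditions of Result \ref{greedy}(ii). Let the units be iid from the rounding model, with $H\in\{0,\dots,a+4J\}$, where $a$ is a multiple of $4$. Suppose that each of the classes $a+1,\dots,a+4J$, called critical, has probability $\omega/(4J)$, and that the other classes have at least this probability. Suppose also that $r=n'\omega/(4J)\in[1.4\,n_0,1.6\,n_0]$. Then, for $v\geqslant v_0$,
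\[
\E_\xi\E_p\Big(\frac{\widehat t_{rf}-t_y}{N}+c\,\omega\beta_v\Big)_+\leqslant C\sqrt{\frac{1+a2^p}{n}},
\]
where $v_0$, $c$ and $C$ do not depend on the distribution of $H$.
\end{lemma}

\begin{proof}
By convexity, it suffices to treat one tree. Probabilities below are joint probabilities under the model, the design and the algorithm. The subsample is therefore iid.

For a critical class $h$, let $c_h$ be its number of subsampled units. An odd class lies between two even classes, one with $Y=0$ and one with $Y=1$. For odd critical $h$, let $W_{hj}$ be the number of its subsampled units that variable $j$ rounds towards the class with $Y=0$.

Let $\Omega_1$ be the event that every even class has at least $n_0$ subsampled units and that $|c_h-r|\leqslant C\sqrt{r\log(pN)}$ for all critical $h$. Let $\Omega$ be the event that, in addition, $|W_{hj}-r/2|\leqslant C\sqrt{r\log(pN)}$ for all $h$ and $j$. There are at most $N$ classes, so Bernstein's inequality gives $\Pp(\Omega^c)\leqslant1/N$ for large $v$.

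\emph{Step 1: the form of the tree.} Every split is of the form $x_j<h$ with $h$ odd. We denote it by $(h,j)$. It sends the classes below $h$ to the left and those above $h$ to the right, and it divides only class $h$. Say that $h$ is interior to a node if the node contains both classes $h-1$ and $h+1$. On $\Omega_1$, the split $(h,j)$ then satisfies the size constraint for every $j$, so the node is not terminal. Hence every odd $h$ is split.

On $\Omega$, a critical $h$ is split only once. Indeed, a second split at $h$ after $(h,j)$ would create a child with at most $\max(W_{hj},c_h-W_{hj})<n_0$ units. In Steps 2 and 3 we work on $\Omega_1$ and forbid second splits at critical classes. This does not change the tree on $\Omega$. The modified tree depends on the roundings in the critical classes only through the array $W=(W_{hj})$.

\emph{Step 2: the selected variable minimizes $W_{hj}$.} A child with $z$ zeros and $u$ ones has residual sum of squares $zu/(z+u)$. The derivative in $u$ is the squared proportion of zeros. We deduce the following fact.
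\begin{quote}
$(*)$ If a child contains a zero and its mean does not exceed that of the other child, then moving ones from it to the other child strictly increases the gain.
\end{quote}
Suppose that $(h,j)$ is selected, with $h$ critical. Let $A_0$ and $A_1$ be the children containing the adjacent even classes with $Y=0$ and $Y=1$, respectively. We claim that $A_1$ has the larger mean. Otherwise its mean is less than one, so it contains a class with $Y=0$. The next odd value $h'$ on the side of $A_1$ is then interior to the node. Passing from $(h,j)$ to $(h',j)$ moves only ones out of $A_1$, and by $(*)$ it increases the gain. This is a contradiction.

We may now apply $(*)$ to $A_0$, which gives a second fact.
\begin{quote}
$(**)$ If $(h,j)$ is selected, then any smaller value of $W_{hj}$ would give it a strictly larger gain.
\end{quote}
Let $\mathcal M_h$ be the set of variables drawn at the node where $h$ is split. By $(**)$, the selected count is $V_h=\min_{j\in\mathcal M_h}W_{hj}$.

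\emph{Step 3: comparison with independent minima.} The set $\mathcal M_h$ depends on $W$, because the order of the splits does. Attach the random sets of variables in advance to the positions of the infinite binary tree. Condition on these sets, on the latent classes and on the roundings in the noncritical classes. The $W_{hj}$ are then independent, with binomial distributions $\mathcal B(c_h,1/2)$. We claim that, for all real numbers $x_h$,
\begin{equation}\label{orth}
\Pp(V_h>x_h\text{ for all }h)\leqslant\prod_h\Pp(W_{h1}>x_h)^{\mt}.
\end{equation}

We may suppose that $x_h<c_h$ for all $h$. Let $\mathcal R=\{(h,j):W_{hj}\leqslant x_h\}$. Obtain $W'$ from $W$ by replacing each entry in $\mathcal R$ by an independent draw from its distribution conditioned to exceed $x_h$. Then $W'$ is independent of $\mathcal R$.

On the event in (\ref{orth}), $\mathcal R$ contains no pair $(h,j)$ with $j\in\mathcal M_h$. We show by induction over the nodes that $W$ and $W'$ then give the same tree. At a common node, the splits outside $\mathcal R$ have the same gain under both arrays, and the winner under $W$ is one of them. If a split in $\mathcal R$ won under $W'$, then by $(**)$ it would strictly beat that winner under $W$, which is impossible. The winner is therefore unchanged.

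Consequently, the event in (\ref{orth}) implies that $\mathcal R$ avoids the sets $\{h\}\times\mathcal M_h$ computed from $W'$. By independence, the probability of the latter event is the right-hand side of (\ref{orth}).

Let $V_h^0$ be the minimum of $\mt$ independent $\mathcal B(c_h,1/2)$ variables. For $\theta>0$, integrating (\ref{orth}) against $\prod_h\theta e^{\theta x_h}dx_h$ gives
\[
\E\exp\Big(\theta\sum_hV_h\Big)\leqslant\prod_h\E e^{\theta V_h^0}\leqslant\exp\Big(\theta\sum_h\E V_h^0+\theta^2n'/8\Big).
\]
The second step is the bounded differences inequality, since changing the roundings of one unit changes $V_h^0$ by at most one.

We also have $\E V_h^0\leqslant c_h/2-c\sqrt{n_0\log\mt}$. For large $\mt$, this follows from the standard bound $\Pp(W_{h1}\leqslant c_h/2-x\sqrt{c_h})\geqslant ce^{-Cx^2}$, valid for $0\leqslant x\leqslant\sqrt{c_h}/8$, because $\log\mt=o(n_0)$. For bounded $\mt$, it follows from $\E\min(W_{h1},W_{h2})=c_h/2-\E|W_{h1}-W_{h2}|/2$. Taking $\theta=1/\sqrt{n'}$ and using $x_+\leqslant e^{\theta x}/\theta$, we get
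\begin{equation}\label{sumV}
\E\Big(\sum_h(V_h-c_h/2)+cJ\sqrt{n_0\log\mt}\Big)_+\leqslant C\sqrt{n'} .
\end{equation}

\emph{Step 4: the mean residual.} Let $\mu$ be the model expectation of $Y-\widehat m(\mathbf X)$ for a new unit, given the tree. On $\Omega$, a terminal node that contains no class with $Y=0$ contributes nothing to $\mu$.

The terminal nodes of the noncritical classes with $Y=0$ involve at most $a2^p$ atoms of the distribution of $(\mathbf X,Y)$, and their subsample residuals add up to zero. Their contribution is thus bounded by the sum, over these atoms, of the absolute differences between probabilities and subsample frequencies. This sum has expectation at most $\sqrt{a2^p/n'}$.

Now let $i$ be a critical class with $Y=0$. Whatever variables were selected, its terminal node has probability $2r/n'$ and model mean $1/2$. On $\Omega$, its contribution is
\[
\frac{2r}{n'}\cdot\frac{c_i-V_{i-1}-V_{i+1}}{2(c_i+V_{i-1}+V_{i+1})}=\frac{c_i-V_{i-1}-V_{i+1}}{2n'}+O\Big(\frac{\log(pN)}{n'}\Big).
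\]
We sum over the $J$ classes $i$. The quantity $\sum_ic_i-\sum_{h\text{ odd}}c_h/2$, taken over the critical classes, is a sum of $n'$ centred iid terms bounded by one. Moreover, $J/n'=\omega/(4r)$ and $\log(pN)=o(\sqrt{n_0})$. Together with (\ref{sumV}) and $\Pp(\Omega^c)\leqslant1/N$, this gives
\begin{equation}\label{mu}
\E\Big(c\,\omega\sqrt{\log\mt/n_0}-\mu\Big)_+\leqslant C\sqrt{(1+a2^p)/n'} .
\end{equation}

Finally, condition on $S$, $S'$, the subsampled records and the tree. The residuals outside $S'$ are iid with mean $\mu$. Also, $\sum_{k\notin S'}\alpha_k=-n'(N/n-1)$ and $\sum_k\alpha_k^2\leqslant N^2/n$. By (\ref{id}), $(\widehat t_{tree}-t_y)/N$ has conditional mean $-(n'/n)(1-n/N)\mu$ and conditional variance at most $1/n$. The lemma follows from (\ref{mu}) and (H2).
\end{proof}

\noindent\textbf{Proof of Result \ref{greedy}(ii).}
Apply Lemma \ref{round} with $a=0$, $\omega=1/2$ and $J=\lfloor n'/(12n_0)\rfloor$. The bound holds on average over the populations, and hence for at least one of them. \qed

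\bigskip\noindent\textbf{Proof of Result \ref{fixed}.}
The assumptions imply that $\sqrt n\beta_v\to\infty$ and $n'/n_0\to\infty$. We build the distribution of $H$ in the rounding model by stages, starting from $a_1=0$ and $\omega_1=1/4$. Given $a_i$ and $\omega_i$, choose an index $v_i$ and set
\[
J_i=\lfloor\omega_in'/(6n_0)\rfloor,\qquad a_{i+1}=a_i+4J_i,\qquad\omega_{i+1}=\min(\omega_i/2,N^{-2}),
\]
all evaluated at $v_i$. Give probability $\omega_i/(4J_i)$ to each of the classes $a_i+1,\dots,a_{i+1}$. Class $0$ receives the remaining mass, which is at least $1/2$.

We take $v_i>v_{i-1}$ so large that $N\geqslant2^{i+5}$ and $J_i\geqslant100$, that $\omega_i/(4J_i)$ is below the probabilities of all earlier classes, and that
\[
\omega_i\sqrt n\,\beta_{v_i}\geqslant2^i\sqrt{1+a_i2^p}.
\]
With probability at least $1-2/N$, no unit of $U_{v_i}$ has $H>a_{i+1}$. Given this event, the units are iid from a distribution covered by Lemma \ref{round}, with $a=a_i$ and $\omega\geqslant\omega_i$. By Markov's inequality,
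\[
\E_\xi\,\Pp_p\Big(\frac{\widehat t_{rf}-t_y}{N}>-\frac c2\,\omega_i\beta_{v_i}\Big)\leqslant C2^{-i}.
\]
These bounds are summable, so the design probabilities tend to zero with $\xi$-probability one. Since $\omega_i\sqrt n\beta_{v_i}\to\infty$, the result follows. \qed

\bigskip
We turn to softened trees. Put $J=N/N_0$. For a node $A$ and a split $s$ with children $L$ and $R$, let
\[
Z(A)=\frac{|\widehat N_A-N_A|+|\widehat t_A-t_A|}{\sqrt{N_A}},\qquad Z_s=\max\{Z(L),Z(R)\},\qquad\delta_s=\frac{\widehat G_A(s)-G_A(s)}T .
\]
Since $N_A(\widehat y_A-\bar y_A)=\widehat t_A-t_A-\widehat y_A(\widehat N_A-N_A)$ and $0\leqslant\widehat y_A\leqslant1$, we have
\begin{equation}\label{mean}
|\widehat y_A-\bar y_A|\leqslant Z(A)/\sqrt{N_A}.
\end{equation}

\begin{lemma}\label{selfb}
For every sample and every split, $\min(\delta_s^2,|\delta_s|)\leqslant144\,Z_s^2\{G_A(s)+T\}/T^2$.
\end{lemma}

\begin{proof}
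Write $G=G_A(s)=hd^2$, with $h=N_LN_R/N_A$ and $d=\bar y_L-\bar y_R$, and similarly $\widehat G=\widehat h\widehat d^{\,2}$. Since $h\leqslant\min(N_L,N_R)$, inequality (\ref{mean}) gives $\sqrt h\,|\widehat d-d|\leqslant2Z_s$. The function $(x,y)\mapsto xy/(x+y)$ is nondecreasing and homogeneous of degree one. Hence $\widehat h/h$ lies between $\widehat N_L/N_L$ and $\widehat N_R/N_R$, and
\[
|\widehat h^{1/2}-h^{1/2}|\leqslant h^{1/2}\,|\widehat h/h-1|\leqslant Z_s .
\]
As $|\widehat d|\leqslant1$, it follows that $|\widehat G^{1/2}-G^{1/2}|\leqslant3Z_s$. Therefore $|\delta_s|\leqslant x+y$, with $x=6Z_s\sqrt G/T$ and $y=9Z_s^2/T$. If $x\geqslant y$, then $\delta_s^2\leqslant4x^2$. Otherwise $|\delta_s|\leqslant2y$.
\end{proof}

Grow a population-level softened tree independently of $S$, in breadth-first order. Its \emph{record} is the sequence of drawn variables and selected splits $s_1,s_2,\dots$. We use the index $i$ for quantities attached to the $i$th node that is split. Let $\mathcal F_i$ be generated by $S$, the first $i$ splits and the first $i+1$ draws of variables. Then
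\[
\Lambda_i=\prod_{l\leqslant i}\frac{\widehat w_l(s_l)}{w_l(s_l)}
\]
is a martingale with mean one. Admissibility and the draws of variables do not depend on $S$. Hence, given $S$, the final value $\Lambda$ is the density of the record of a sample tree with respect to that of a population tree.

In case (a) of Result \ref{main}, set $\rho=\sqrt N/T$. In case (b), set $\rho=\sqrt{\mt N\log^3N}/T$.

\begin{lemma}\label{lr}
There are a stopping time $\sigma$ and an event $F\in\mathcal F_\sigma$ such that $\Lambda=\Lambda_\sigma$ outside $F$ and $\E(\Lambda_\sigma-1)^2\leqslant C\rho^2$. In case (a), $\Pp(F)\leqslant N^{-2}$ and $\E[\Lambda\one_F]\leqslant C/N$. In case (b), $\E[(1+\Lambda)\one_F]\leqslant C\rho^2$, and $\Lambda\leqslant2$ outside $F$.
\end{lemma}

\begin{proof}
Let $\gamma_i=G_i^*+T=G_i(s_i)+\Delta_i+T$. There are fewer than $J$ splits, so (\ref{short}) gives
\begin{equation}\label{shortsum}
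\E\exp\Big(\sum_i\Delta_i/T\Big)\leqslant(N\mt)^J .
\end{equation}
By (C1), with probability at least $1-N^{-2}$ we have $\sum_i\Delta_i\leqslant JT\log(N\mt)+2T\log N\leqslant3N$. Since $\sum_iG_i(s_i)\leqslant N/4$ and $JT\leqslant N$, it follows that
\begin{equation}\label{budget}
\Pp\Big(\sum_i\gamma_i>5N\Big)\leqslant N^{-2}.
\end{equation}

\emph{Case (a).} Let $F$ be the event in (\ref{budget}). Let $\sigma$ be the first $i$ such that $\gamma_1+\dots+\gamma_{i+1}>5N$, or the total number of splits if there is no such $i$. Define $K_i=\sum_sw_i(s)\{\widehat w_i(s)/w_i(s)\}^4$. We have $\widehat w_i(s)/w_i(s)=e^{\delta_s}/\sum_{s'}w_i(s')e^{\delta_{s'}}$. By Jensen's inequality and the inequality of arithmetic and geometric means,
\[
K_i\leqslant\sum_sw_i(s)e^{4\delta_s}\,\sum_sw_i(s)e^{-4\delta_s}\leqslant\sum_sw_i(s)\cosh^2(4\delta_s)\leqslant\sum_sw_i(s)\exp\Big(\frac{CZ_s^2\gamma_i}{T^2}\Big).
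\]
The last step uses $\log\cosh x\leqslant\min(x^2,|x|)$ and Lemma \ref{selfb}.

Condition on the record. This fixes $\sigma$, the $\gamma_i$ and the $w_i$, and leaves the distribution of $S$ unchanged. By (D1), there is $c_0>0$ such that $\E_p\exp(c_0Z_s^2)\leqslant2$ for each fixed split. Hence $\E_p\exp(\theta Z_s^2)\leqslant2^{\theta/c_0}$ for $0\leqslant\theta\leqslant c_0$. The exponents $q_i=5N/\gamma_i$, $i\leqslant\sigma$, satisfy $\sum_i1/q_i\leqslant1$. If $C_0$ is large enough, Jensen's inequality gives
\[
\E_pK_i^{q_i}\leqslant\sum_sw_i(s)\,\E_p\exp(5C\rho^2Z_s^2)\leqslant e^{C'\rho^2}.
\]
By H\"older's inequality, $\E\prod_{i\leqslant\sigma}K_i\leqslant e^{C'\rho^2}$.

The process $\Lambda_i^4/\prod_{l\leqslant i}K_l$ is a martingale with mean one. The Cauchy--Schwarz inequality thus gives $\E\Lambda_\sigma^2\leqslant e^{C'\rho^2/2}$, and so $\E(\Lambda_\sigma-1)^2\leqslant C\rho^2$. Finally, $\E[\Lambda\one_F]=\E[\Lambda_\sigma\one_F]\leqslant C\,\Pp(F)^{1/2}\leqslant C/N$.

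\emph{Case (b).} By (H2) and (H3), $\E_p(\sum_{k\in E}\alpha_ka_k)^2\leqslant C\#E$ for every $E\subset U$ and all $a_k\in[-1,1]$. The children of the splits in $\mathcal C_A$ are initial segments in one of at most $2\mt$ orderings of the units of $A$. An initial segment of length at most $2^j$ is a union of at most $j+1$ dyadic blocks of distinct lengths. The largest squared sum over such segments therefore has expectation at most $C(j+1)^22^j$, which is the Rademacher--Menshov bound. Dividing by $2^{j-1}$ and summing over $j$ and over the orderings, we obtain
\begin{equation}\label{rm}
\E_p\max_{s\in\mathcal C_A}Z_s^2\leqslant C\mt\log^3N .
\end{equation}

Let $\varepsilon_i=\max_{s\in\mathcal C_i}|\delta_s|$. Let $Q$ be the sum of $\min(\varepsilon_i,1)^2$ over the indices $i$ with $\gamma_1+\dots+\gamma_i\leqslant5N$. Conditioning on the record, Lemma \ref{selfb} and (\ref{rm}) give $\E Q\leqslant C\rho^2$.

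Let $\sigma$ be the first $i$ such that $\gamma_1+\dots+\gamma_{i+1}>5N$, or $\varepsilon_{i+1}>1$, or $\Lambda_i>2$. Let $F$ be the event that such an $i$ exists. Outside $F$, let $\sigma$ be the total number of splits. For $i\leqslant\sigma$, we have $|\Lambda_i-\Lambda_{i-1}|\leqslant2(e^{2\varepsilon_i}-1)\leqslant14\,\varepsilon_i$. By orthogonality of the increments, $\E(\Lambda_\sigma-1)^2\leqslant C\,\E Q\leqslant C\rho^2$. Consequently,
\[
\Pp(F)\leqslant N^{-2}+\Pp(Q\geqslant1)+\Pp(\Lambda_\sigma>2)\leqslant C\rho^2 .
\]
Since $\Lambda_\sigma\leqslant2e^2$, we also have $\E[\Lambda\one_F]=\E[\Lambda_\sigma\one_F]\leqslant C\rho^2$.
\end{proof}

\noindent\textbf{Proof of Result \ref{main}.}
Given $S$, draw the sample record $\widehat R$ and the population record $\widetilde R$ from a maximal coupling, independently for each of the $B$ trees. The conditional distribution of the population records does not depend on $S$, so they are independent of $S$. By Lemma \ref{lr},
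\[
\Pp_p(\widehat R\neq\widetilde R)=\E(1-\Lambda)_+\leqslant\E|\Lambda_\sigma-1|+\Pp(F)\leqslant C\rho ,
\]
where we may assume that $\rho\leqslant1$. This proves the statements on partitions. For any function $\varphi$ of the record and the sample, a maximal coupling also satisfies
\begin{equation}\label{maxc}
\E_p|\varphi(\widehat R)-\varphi(\widetilde R)|\leqslant\E\big[|\varphi|\,|\Lambda-1|\big].
\end{equation}

For a record with partition $\mathcal P$, the errors of the post-stratified estimator and of the difference estimator are, respectively,
\[
f=\sum_{A\in\mathcal P}N_A(\widehat y_A-\bar y_A)\qquad\text{and}\qquad\widetilde f=\sum_{A\in\mathcal P}\sum_{\bx_k\in A}\alpha_k(y_k-\bar y_A)=\sum_{A\in\mathcal P}\widehat N_A(\widehat y_A-\bar y_A).
\]
We have $|f|\leqslant N$ and, for a population record, $\E\widetilde f^{\,2}\leqslant CN$. By (\ref{mean}), $|f-\widetilde f|\leqslant\sum_{A\in\mathcal P}Z(A)^2$. For a population record, this sum has $L^2$ norm at most $CJ$ in case (a), and mean at most $CJ$ in case (b). In both cases, Lemma \ref{lr} gives $\E[|f-\widetilde f|\Lambda\one_{F^c}]\leqslant CJ$.

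Apply (\ref{maxc}) to $\varphi=\widetilde f\one_{F^c}$ and use the Cauchy--Schwarz inequality. Since $J\leqslant N/T\leqslant\sqrt N\rho$, we obtain
\begin{equation}\label{key}
\E_p\big|(f\one_{F^c})(\widehat R)-(\widetilde f\one_{F^c})(\widetilde R)\big|\leqslant CJ+C\sqrt N\rho\leqslant C\sqrt N\rho .
\end{equation}

Now $\widehat t_{sf}-\widehat t_{pgd}$ is the average of $f(\widehat R)-\widetilde f(\widetilde R)$ over the $B$ trees. In case (a), the terms omitted from (\ref{key}) contribute at most $N\,\E[\Lambda\one_F]+\{CN\,\Pp(F)\}^{1/2}\leqslant C$. Hence $\E_p|\widehat t_{sf}-\widehat t_{pgd}|\leqslant CN/T$. In case (b), none of the $2B$ records belongs to $F$, except with probability at most $CB\rho^2$. This probability tends to zero by (\ref{pair}), and (\ref{key}) then gives $\widehat t_{sf}-\widehat t_{pgd}=O_{\Pp}(\sqrt N\rho)=o_{\Pp}(N/\sqrt n)$. \qed

\medskip
The tolerance stated after Result \ref{lower} follows from the same lemma. Let $\mt=p$ and $\Sigma=\sum_i\Delta_i$. Then $\Sigma\leqslant JN$, and (\ref{shortsum}) gives $\|\Sigma\|_2\leqslant CJT\log(Np)$. In case (a), the expected total shortfall of the sample tree is therefore
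\[
\E[\Sigma\Lambda]\leqslant\|\Sigma\|_2\|\Lambda_\sigma\|_2+JN\,\E[\Lambda\one_F]\leqslant CJT\log(Np).
\]

\noindent\textbf{Proof of Result \ref{clt}.}
Let $\widetilde e_k=y_k-\widetilde m_{sf}(\bx_k)$. By convexity, (\ref{mean}) and Result \ref{main},
\[
\E_p\Big[\frac1N\sum_{k\in U}(\widehat e_k-\widetilde e_k)^2\Big]\leqslant\Pp_p\big(\widehat{\mathcal P}^{(1)}\neq\widetilde{\mathcal P}^{(1)}\big)+\frac1N\E_p\sum_{A\in\widetilde{\mathcal P}^{(1)}}Z(A)^2\leqslant C\rho+\frac C{N_0}\longrightarrow0 .
\]
By (H2) and (H3), the symmetric matrix of the quadratic form (\ref{var}) has bounded absolute row sums, and hence bounded operator norm. Let $\widetilde\V$ be (\ref{var}) evaluated at the $\widetilde e_k$. Since all residuals lie in $[-1,1]$, we get $\E_p|\widehat\V-\widetilde\V|=o(N)$.

Given the population forest, $\widetilde\V$ is unbiased for $\V_v$. Its diagonal part has variance $O(N)$ by (H3). Its off-diagonal part is a linear combination of the $I_kI_\ell$ with coefficients of order $1/N$. In the variance of this part, quadruples with a repeated index contribute $O(N)$, and the others contribute $o(N^2)$ by (D2). These bounds are uniform in the forest. Hence $\E_p|\widetilde\V-\V_v|=o(N)$, which proves the first statement.

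Given the population forest, $\widehat t_{pgd}-t_y=\sum_k\alpha_k\widetilde e_k$ has fixed coefficients in $[-1,1]$. By (D3), $(\widehat t_{pgd}-t_y)/\sqrt{\V_v}$ is asymptotically standard normal. Result \ref{main} and Slutsky's lemma complete the proof. \qed

\bigskip\noindent\textbf{Proof of Result \ref{lower}.}
We put a prior distribution on the population and show that the average bias is large. We use the fact that posterior means are unaffected by a selection based on the data (Dawid, 1994).

\emph{The prior.} Let $J=\lfloor N/(10N_0)\rfloor$ and $\nu=(c_1N_0/\eta)^2$, where $c_1\leqslant1$ is a small constant chosen below. Then $\nu/\log N\to\infty$ and $\nu\leqslant N_0$. For each $i\leqslant J$, there is a group $E_i$ with $Y=0$, and there are two groups $E_{i1}$ and $E_{i2}$ with $Y=1$. A further group $E_*$ has $Y=1$. The $2J$ auxiliary variables are the indicators of the sets $E_i\cup E_{ij}$.

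The group probabilities follow a Dirichlet distribution, with parameter $4\nu$ for each $E_i$, $\nu$ for each $E_{ij}$ and $14\nu J$ for $E_*$. Given these probabilities, the units are iid. Let $R_i$ and $M_{ij}$ be the population counts of $E_i$ and $E_{ij}$, and let $r_i$ and $V_{ij}$ be their sample counts.

By the tail bounds for gamma and binomial variables, there is an event $\Omega$, of probability at least $1-N^{-3}$, on which all population and sample counts are uniformly within a factor $1+o(1)$ of their means. In particular, $R_i\sim2N_0$ and $M_{ij}\sim N_0/2$ on $\Omega$. Moreover,
\begin{equation}\label{spread}
\E|M_{i1}-M_{i2}|\asymp\E|V_{i1}-V_{i2}|\asymp N_0/\sqrt\nu=\eta/c_1,
\end{equation}
with implied constants that do not depend on $c_1$. The upper bounds hold because both variances are $O(N_0^2/\nu+N_0)$. The lower bounds follow from Jensen's inequality, given the group probabilities. Indeed, the mean absolute difference between the probabilities of $E_{i1}$ and $E_{i2}$ is $\E|\Gamma_1-\Gamma_2|/(20\nu J)$, where $\Gamma_1$ and $\Gamma_2$ are independent gamma variables of shape $\nu$.

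\emph{The tree.} On $\Omega$, the admissible splits are those that detach a set $E_i\cup E_{ij}$ from the node containing $E_*$, for an index $i$ not yet used. The detached node is terminal. The tree thus selects one index $j(i)$ for each $i$, and its last node contains only ones. Outside $\Omega$, we give the rule these same lists of splits, extending it arbitrarily if needed. This changes the expectations below by $o(1)$, and makes the $j(i)$ functions of the sampled records and the external randomization.

Write $M_i$ and $V_i$ for the counts at the selected index, and $M_i'$ and $V_i'$ for the counts at the other index. Let $\widehat y_i=V_i/(r_i+V_i)$ and $\widehat y_i'=V_i'/(r_i+V_i')$, with the value $1/5$ if the denominator vanishes. On $\Omega$, the error of the post-stratified estimator is
\[
\mathcal D=\sum_i\frac{R_iV_i-r_iM_i}{r_i+V_i},
\]
where terms with a zero denominator are set to zero.

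Put $\phi=(N-n)/(n+20\nu J)$, which is bounded away from zero and infinity. The posterior means of $R_i$ and $M_{ij}$ are $r_i+\phi(r_i+4\nu)$ and $V_{ij}+\phi(V_{ij}+\nu)$. For a fixed $j$, the sample mean in $E_i\cup E_{ij}$ has expectation $1/5$, so $\E(\widehat y_i+\widehat y_i')=2/5$. Therefore
\begin{equation}\label{bayes}
\E\mathcal D=5\nu\phi\sum_i\E(\widehat y_i-1/5)=-\frac52\,\nu\phi\sum_i\E(\widehat y_i'-\widehat y_i).
\end{equation}

\emph{An accurate rule favours the smaller count.} On $\Omega$, the proportion of zeros is at least $2/3$ in a detached node and at most $1/3$ in the other child. This holds both in the population and in the sample. Recall that the derivative of the residual sum of squares in the number of ones is the squared proportion of zeros. Of the two splits available for $i$, the one with the smaller $M_{ij}$ thus has a gain larger by at least $|M_{i1}-M_{i2}|/3$. Likewise, the one with the smaller $V_{ij}$ has an estimated gain larger by at least $|V_{i1}-V_{i2}|/3$.

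In case (i), the tolerance gives $\sum_i\E(M_i-M_i')_+\leqslant C\eta J$. The posterior means give $\E(M_i'-M_i)=(1+\phi)\E(V_i'-V_i)$.

In case (ii), let $d=|V_{i1}-V_{i2}|$. Given that the index $i$ is used at a step, the larger count is selected with probability at most $e^{-d/(3T)}$ on $\Omega$. Since $de^{-d/(3T)}\leqslant3T$, we get $\sum_i\E(V_i-V_i')_+\leqslant C\eta J$.

In both cases, the identity $x=|x|-2(-x)_+$ and (\ref{spread}) show that, if $c_1$ is small enough,
\[
\sum_i\E(V_i'-V_i)\geqslant c\,\eta J .
\]
We now fix $c_1$. On $\Omega$, uniformly in $i$,
\[
\widehat y_i'-\widehat y_i=\frac{r_i\,(V_i'-V_i)}{(r_i+V_i)(r_i+V_i')}=\frac{8+o(1)}{25\pi N_0}\,(V_i'-V_i).
\]
The upper bound in (\ref{spread}) controls the $o(1)$ term, so $\sum_i\E(\widehat y_i'-\widehat y_i)\geqslant c\,\eta J/N_0$. By (\ref{bayes}),
\[
\E\mathcal D\leqslant-c\,\nu\eta J/N_0\leqslant-c\,N/\eta .
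\]
Hence at least one population has a design bias below $-cN/\eta$. Averaging over trees leaves the bias unchanged. \qed

\section*{References}
\begin{list}{}{\leftmargin=0.6cm\itemindent=-0.6cm\itemsep=0pt}\small
\item An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.
\item Bakshi, S. and Panigrahi, S. (2025). Classification trees with valid inference via the exponential mechanism. arXiv:2511.15068.
\item Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling. \emph{Scandinavian Journal of Statistics}, 39:830--838.
\item Breidt, F. J. and Opsomer, J. D. (2000). Local polynomial regression estimators in survey sampling. \emph{Annals of Statistics}, 28:1026--1053.
\item Breidt, F. J. and Opsomer, J. D. (2017). Model-assisted survey estimation with modern prediction techniques. \emph{Statistical Science}, 32:190--205.
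\item Breiman, L. (2001). Random forests. \emph{Machine Learning}, 45:5--32.
\item Dagdoug, M., Goga, C. and Haziza, D. (2023). Model-assisted estimation through random forests in finite population sampling. \emph{Journal of the American Statistical Association}, 118:1234--1251. Assumptions are numbered as in arXiv:2002.09736.
\item Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In \emph{Multivariate Analysis and its Applications}, IMS Lecture Notes 24, 211--220.
\item Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. In \emph{Proceedings of STOC}, 117--126.
\item Ferreira, J. P. (2026). Direct domain estimation via regression-tree-assisted estimators in the production of official statistics. arXiv:2606.08289.
\item Friedman, A. and Schuster, A. (2010). Data mining with differential privacy. In \emph{Proceedings of KDD}, 493--502.
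\item H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Annals of Mathematical Statistics}, 35:1491--1523.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.
\item Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. \emph{Journal of the American Statistical Association}, 119:525--537.
\item McConville, K. S. and Toth, D. (2019). Automated selection of post-strata using a model-assisted regression tree estimator. \emph{Scandinavian Journal of Statistics}, 46:389--413.
\item McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In \emph{Proceedings of FOCS}, 94--103.
\item Phelps, N., Lizotte, D. J. and Woolford, D. G. (2025). Analyzing decision tree bias towards the minority class. arXiv:2501.04903.
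\item Robinson, P. M. and S\"arndal, C.-E. (1983). Asymptotic properties of the generalized regression estimator in probability sampling. \emph{Sankhy\=a B}, 45:240--248.
\item Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In \emph{Proceedings of AISTATS}, 1232--1240.
\item Sanguiao Sande, L. and Zhang, L.-C. (2021). Design-unbiased statistical learning in survey sampling. \emph{Sankhy\=a A}, 83:714--744.
\item S\"arndal, C.-E., Swensson, B. and Wretman, J. (1992). \emph{Model Assisted Survey Sampling}. Springer.
\item Toth, D. and Eltinge, J. L. (2011). Building consistent regression trees from complex sample data. \emph{Journal of the American Statistical Association}, 106:1626--1636.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\end{document}
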